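\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\title{Generation of All Log-Sobolev Distributions\\ through ReLU Networks of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a logarithmic Sobolev inequality alone removes the curse of dimensionality from distribution generation. For every $\eps>0$ there is a $K$ such that every distribution on $\R^d$ with log-Sobolev constant $\kappa$ lies within Wasserstein distance $\eps\sqrt{\kappa d}$ of the output of a ReLU network with at most $(2d)^K$ weights. No density, smoothness, convexity, or low-dimensional structure is assumed. The network can have one hidden layer and Gaussian input, or be deep and have a single uniform input. The main step is a dimension-free converse to the fact that Lipschitz images of Gaussians are log-Sobolev: every log-Sobolev distribution is close to such an image. It follows that the whole class can be learned from polynomially many samples. Our exponent $K$ is exponential in a power of $1/\eps$, and we prove that it must be at least of order $\eps^{-1/2}$.
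\end{abstract}

\section{Introduction}

Generative networks transform simple noise into data with thousands or millions of coordinates. Their approximation theory should explain why networks of feasible size can do this.

The available universality theorems do not. Extending the space-filling construction of \citet{BT}, \citet{PMB} generate histogram approximations of Lipschitz densities from one uniform random variable, and \citet{PEB} treat all distributions of bounded support. At resolution $n$ in dimension $d$, these networks have at least $n^d$ weights. \citet{YLW} obtain the rate $(W^2L)^{-1/d}$ for width $W$ and depth $L$, and \citet{HPWL} prove that the rate $t^{-1/d}$ is optimal for $t$ iterations of a fixed layer. In each case, halving the error multiplies the size by a factor exponential in $d$.

Known ways around this assume that the target has a short description to begin with. It may have low intrinsic dimension \citep{YLW}, be the image of a composition of Barron functions \citep{LGMRA}, or have a log-density that a network approximates efficiently \citep{CL}. As \citet{PEB} point out for Barron compositions, it is not clear which distributions are of this kind. One would like a condition that concerns only the distribution itself.

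We show that the logarithmic Sobolev inequality is such a condition. It is the standard way of saying that a distribution has no bottlenecks, and it allows singular, non-convex targets of full intrinsic dimension. At any fixed accuracy per coordinate, \emph{every} distribution satisfying it has a ReLU generator of size polynomial in $d$, and such a generator can be selected from polynomially many samples.

Behind this lies a characterization of Lipschitz generators. A Lipschitz image of a Gaussian satisfies a log-Sobolev inequality, and related isoperimetric constraints limit what such generators can fit \citep{SBDD}. In the other direction, dimension-free Lipschitz transport maps are known under convexity assumptions or for suitable perturbations of the Gaussian \citep{Caf,KM,MSheat,MSbrown,FMS,Gwo}. We prove an approximate converse with no further assumption: up to a small error per coordinate, log-Sobolev distributions and Lipschitz images of Gaussians form the same class.

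If the target has a Lipschitz score (gradient of the log-density), one can obtain this converse by unrolling the Langevin algorithm, using the analysis of \citet{VW}. The difficulty is to do without smoothness. Gaussian convolution bounds the Hessian of the log-density from one side only. Further smoothing changes the density by factors exponential in $d$, so perturbation arguments lose the log-Sobolev constant. Our main observation is that a Hopf--Lax regularization provides the missing Hessian bound while barely increasing the Fisher information. We then show that this control of the Fisher information suffices for a Markov chain with Lipschitz steps to forget a typical starting point in a number of steps independent of $d$.

Our results concern network size and sample size. We give no efficient training algorithm, and the exponent of $d$ that we obtain is very large.

\subsection{Notation and Definitions}

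We write $U$ for the uniform distribution on $[0,1]$, $\gamma_N$ for the standard Gaussian on $\R^N$, and $F\#\nu$ for the push-forward of $\nu$ under $F$. The letter $G$ denotes a standard Gaussian vector independent of everything else. If $X\sim\nu$, then $\nu_u$ is the law of $X+\sqrt u\,G$. Norms are Euclidean, logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. Differential entropy, relative entropy, and mutual information are denoted by $h$, $D(\cdot\|\cdot)$, and $I(\cdot\,;\cdot)$. The Fisher information of a distribution $\nu$ with density $p$ is $J(\nu)=\int|\nabla\log p|^2\,d\nu$.

\begin{definition}
A ReLU network $\Phi\in\NN_{N,d}$ of depth $\LL(\Phi)=L$ is a map $A_L\circ\rho\circ\dots\circ\rho\circ A_1:\R^N\to\R^d$, where the $A_\ell$ are affine and $\rho(x)=\max(x,0)$ acts on each component. Its connectivity $\M(\Phi)$ is the number of nonzero weights and biases.
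\end{definition}

\begin{definition}
For $p\in\{1,2\}$, the Wasserstein distance $W_p(\mu,\nu)$ is the infimum of $(\E|X-Y|^p)^{1/p}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. Thus $W_1\le W_2$.
\end{definition}

\begin{definition}
A distribution $\mu$ on $\R^d$ belongs to $\LS_d(\kappa)$ if
\[
\Ent_\mu(\varphi^2):=\int\varphi^2\log\frac{\varphi^2}{\int\varphi^2d\mu}\,d\mu\le 2\kappa\int|\nabla\varphi|^2\,d\mu
\]
for all smooth, bounded, Lipschitz $\varphi$. It need not have a density.
\end{definition}

We use the following known facts.

\begin{theorem}\label{facts}
Let all distributions below have finite second moments.
\begin{enumerate}
\item[(a)] \citep{BGLbook} If $F:\R^N\to\R^d$ is $L$-Lipschitz, then $F\#\gamma_N\in\LS_d(L^2)$. If $X\sim\mu\in\LS_d(\kappa)$, then $\mu_u\in\LS_d(\kappa+u)$ and $\E|X-\E X|^2\le\kappa d$. Moreover, $\E e^{\theta(\varphi(X)-\E\varphi(X))}\le e^{\kappa\theta^2/2}$ for $1$-Lipschitz $\varphi$ and $\theta\in\R$.
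\item[(b)] \citep{OV,BGL} If $\mu\in\LS_d(\kappa)$ has a smooth positive density, then $W_2^2(\nu,\mu)\le2\kappa D(\nu\|\mu)$.
\item[(c)] \citep{CCSW} For the same $\mu$, we have $D(\nu_u\|\mu_u)\le\frac{\kappa}{\kappa+u}D(\nu\|\mu)$.
\item[(d)] \citep{Stam} The function $u\mapsto J(\nu_u)$ is nonincreasing on $[0,\infty)$ and at most $d/u$. If $0\le a<b$ and $h(\nu_a)$ is finite, then $h(\nu_b)-h(\nu_a)=\frac12\int_a^bJ(\nu_u)\,du$. In particular, $u\mapsto h(\nu_u)$ is concave.
\item[(e)] (HWI inequality; \citealp{OV,Vil}) $h(\nu')-h(\nu)\le\sqrt{J(\nu)}\,W_2(\nu,\nu')$.
\item[(f)] \citep{BL} A density $e^{-V}$ with $V$ $a$-strongly convex has covariance at most $a^{-1}\mathrm{Id}$.
\end{enumerate}
\end{theorem}

Finally, if $X\sim\nu$ and $p_u$ is the density of $\nu_u$, differentiation under the integral gives
\begin{equation}\label{hess}
\nabla^2\log p_u(y)=u^{-2}\operatorname{Cov}(X\mid X+\sqrt u\,G=y)-u^{-1}\mathrm{Id}\succeq-u^{-1}\mathrm{Id}.
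\end{equation}

\section{Universal approximation in polynomial size}

We pass from the target to a network through a Lipschitz image of a Gaussian, which plays the role that histograms play in \citet{PMB}. The following theorem, proved in Section~\ref{sec:lip}, provides this intermediate distribution.

\begin{theorem}\label{lip}
Let $\eps\in(0,1)$ and $n=\lceil C\eps^{-25}\rceil$. For every $d$ and every $\mu\in\LS_d(\kappa)$ there is a map $F:\R^{nd}\to\R^d$ such that
\[
\Lip(F)\le2^{n/2}\sqrt\kappa,\qquad W_2(F\#\gamma_{nd},\mu)\le\eps\sqrt{\kappa d}.
\]
\end{theorem}

Together with Theorem~\ref{facts}(a), it characterizes what Lipschitz generators can approximate uniformly in the dimension.

\begin{corollary}
For a family $\mathcal P$ of distributions of arbitrary dimensions $d$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eps>0$ there is a $\kappa$ such that each $\mu\in\mathcal P$ is within $W_2$-distance $\eps\sqrt d$ of a member of $\LS_d(\kappa)$.
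\item[(ii)] For every $\eps>0$ there is an $L$ such that each $\mu\in\mathcal P$ is within $W_2$-distance $\eps\sqrt d$ of an $L$-Lipschitz image of a standard Gaussian.
\end{enumerate}
\end{corollary}

Our main result on networks is the following.

\begin{theorem}\label{main}
Let $\eps\in(0,1)$ and $K=\exp(C\eps^{-25})$. For every $d$ and every $\mu\in\LS_d(\kappa)$, there are networks $\Phi\in\NN_{N,d}$, with $N\le Kd$, and $\Psi\in\NN_{1,d}$ such that
\[
W_2(\Phi\#\gamma_N,\mu)\le\eps\sqrt{\kappa d},\qquad W_2(\Psi\#U,\mu)\le\eps\sqrt{\kappa d}.
\]
Both have connectivity at most $(2d)^K$, and their depths are $\LL(\Phi)=2$ and $\LL(\Psi)\le Kd\log(2d)$.
\end{theorem}

\begin{proof}
By scaling, let $\kappa=1$. Theorem~\ref{lip} at accuracy $\eps/3$ gives a map $F$ with input dimension $N=nd$ and Lipschitz constant at most $2^{n/2}$. Theorem~\ref{shallow} below gives a network $\Phi$ of depth $2$ with $\|F-\Phi\|_{L_2(\gamma_N)}\le\eps\sqrt d/3$. Its connectivity and Lipschitz constant are at most $B=(Nm)^{Cm^2}$, where $m=\lceil36\cdot2^n/\eps^2\rceil$. Coupling $F$ and $\Phi$ through their input yields $W_2(\Phi\#\gamma_N,\mu)\le2\eps\sqrt d/3$.

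Now take $Z$ from Lemma~\ref{scalar} with $\eta=\eps/(3B)$ and put $\Psi=\Phi\circ Z$. This adds at most $\eps/3$ to the error. Joining the two networks by the identity $x=\rho(x)-\rho(-x)$ adds their depths and at most doubles their total connectivity. The stated bounds follow because $m\le\exp(C\eps^{-25})$.
\end{proof}

The standard deviation of $\mu$ is at most $\sqrt{\kappa d}$, with equality for $N(0,\kappa\,\mathrm{Id})$. Thus $\eps$ is a root-mean-square error per coordinate, in units of $\sqrt\kappa$. A histogram with cells of side $\eps$ gives the same kind of guarantee on the unit cube and uses $\eps^{-d}$ cells. Theorem~\ref{main} replaces this number by a power of $d$. We show in Section~\ref{sec:ext} that some hypothesis on $\mu$ is necessary, and that the factor $\sqrt d$ in the error cannot be dropped.

\section{ReLU networks and Lipschitz maps}

This section contains the two network constructions used above. Both rest on familiar ideas. The first is truncation of the Hermite expansion; see \citet{BK} for its use in learning Lipschitz functions.

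\begin{theorem}\label{shallow}
Let $F:\R^N\to\R^d$ be $L$-Lipschitz, with $N\ge d$ and $L\ge1$. Let $\eps\in(0,1)$ and $m=\lceil4L^2/\eps^2\rceil$. There are a polynomial map $P$ of degree at most $m$ and a network $\Phi\in\NN_{N,d}$ of depth $2$ such that
\[
\|F-P\|_{L_2(\gamma_N)}\le\eps\sqrt d/2,\qquad\|F-\Phi\|_{L_2(\gamma_N)}\le\eps\sqrt d,
\]
and $\M(\Phi)$ and $\Lip(\Phi)$ are at most $(Nm)^{Cm^2}$.
\end{theorem}

\begin{proof}
Expand $F=\sum_\alpha c_\alpha H_\alpha$ in orthonormal Hermite polynomials, with $c_\alpha\in\R^d$. Each of the $d$ components of $F$ is $L$-Lipschitz, so
\[
\sum_\alpha|\alpha|\,|c_\alpha|^2=\sum_{i=1}^d\E|\nabla F_i(G)|^2\le L^2d.
\]
The truncation $P$ at degree $m$ therefore has squared error at most $L^2d/m\le\eps^2d/4$. Also, $|c_\alpha|\le L\sqrt d$ for $\alpha\neq0$.

Expand $P$ into monomials and apply the polarization identity
\[
z_{i_1}\cdots z_{i_l}=\frac1{2^l\,l!}\sum_{\sigma\in\{\pm1\}^l}\sigma_1\cdots\sigma_l\,(\sigma_1z_{i_1}+\dots+\sigma_lz_{i_l})^l .
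\]
With $B=(Nm)^{Cm}$, this writes $P$ as a constant plus at most $B$ terms $a\langle w,z\rangle^l$, where $|a|\le B$, $|w|=1$, and $1\le l\le m$.

Put $\eta=\eps/(4B^2)$ and $R=(2m+2)^{m+1}/\eta$. Interpolate $x^l$ linearly on $[-R,R]$ with mesh at most $\eta/(mR^m)$, and continue by constants outside this interval. The error on $[-R,R]$ is at most $\eta$. The $L_2(\gamma_1)$-error outside is at most $\|x^{l+1}\|_{L_2(\gamma_1)}/R\le\eta$. Substituting these interpolants changes $P$ by at most $2\eta B^2=\eps/2$ in $L_2(\gamma_N)$. Each interpolant has slope at most $mR^m$ and is a constant plus a linear combination of $O(mR^{m+1}/\eta)$ ReLUs. This gives $\Phi$ and the stated bounds.
\end{proof}

The second construction is the sawtooth space-filling curve of \citet{BT} and \citet{PMB}.

\begin{lemma}\label{scalar}
For $N\ge1$ and $\eta\in(0,1)$ there is a $Z\in\NN_{1,N}$ with $W_2(Z\#U,\gamma_N)\le\eta$, $\M(Z)\le(2N/\eta)^C$, and $\LL(Z)\le CN\log(2N/\eta)$.
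\end{lemma}

\begin{proof}
Let $g(x)=2\rho(x)-4\rho(x-1/2)$ on $[0,1]$, and let $g_q$ be its $q$-fold iterate. The map $g_q$ sends each dyadic interval of length $2^{-q}$ affinely onto $[0,1]$. Hence, for $x\sim U$, the dyadic intervals containing $x,g_q(x),\dots,g_{(N-1)q}(x)$ are independent and uniformly distributed. This vector can thus be coupled with a uniform vector on $[0,1]^N$ to within $2^{-q}$ in each coordinate.

Let $Q$ interpolate the Gaussian quantile function at $1/k,\dots,(k-1)/k$, and be constant beyond the extreme knots. Its total increase is at most $\sqrt{8\log k}$, so its slope is at most $3k^2$. Its squared $L_2(U)$-error is at most $8(\log k)/k$ between the extreme knots, and at most $Ck^{-1/2}$ outside them by Cauchy--Schwarz. Apply $Q$ to each coordinate and take $q=\lceil3\log_2k\rceil$. The resulting law is within $C\sqrt N\,k^{-1/4}$ of $\gamma_N$, and the network has depth $O(Nq)$ and connectivity $O(N^2q+Nk)$. Choose $k=\lceil CN^2/\eta^4\rceil$.
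\end{proof}

\section{Generating log-Sobolev distributions with Lipschitz maps}\label{sec:lip}

The map in Theorem~\ref{lip} starts from a fixed point and repeats two operations: it adds Gaussian noise, and it applies a map that undoes the effect of this noise on a regularized version $\pi$ of the target. Similar alternations occur in the proximal sampler \citep{CCSW} and in restart sampling \citep{Xu}, and \citet{KV} study chains started from typical points. Our task is to choose $\pi$ so that the steps are Lipschitz and the starting point is forgotten quickly.

The choice $\pi=\mu_s$ does not give a Lipschitz score. For example, the law of $(G,|G|)$ belongs to $\LS_2(2)$, but the covariance in \eqref{hess} grows like $R^2$ at $y=(0,R)$. We therefore apply an infimal convolution to the log-density of $\mu_s$. The regularity gained in this way is due to \citet{LL}, and the associated Hamilton--Jacobi equation was used for log-Sobolev inequalities by \citet{BGL}. Here that equation serves to bound the Fisher information.

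\begin{lemma}\label{reg}
Let $\mu$ be any distribution on $\R^d$ with finite second moment, and let $0<\ell\le s/2$ and $0<\theta<1$. There are a $\lambda\in[\theta\ell,\ell]$ and a distribution $\pi$, with finite second moment and a smooth positive density whose score is $\lambda^{-1}$-Lipschitz, such that
\[
D(\pi\|\mu_s)\le\ell J(\mu_s),\qquad J(\pi)\le\frac{J(\mu_s)}{(1-\theta)(1-\ell/s)}.
\]
\end{lemma}

\begin{proof}
Let $e^f$ be the density of $\mu_s$. By \eqref{hess}, $f(z)+|z|^2/(2s)$ is convex. For $0<\lambda\le\ell$ define
\[
f_\lambda(y)=\min_z\Big\{f(z)+\frac{|y-z|^2}{2\lambda}\Big\},\qquad Z(\lambda)=\int e^{f_\lambda(y)}\,dy,
\]
and let $\pi^\lambda$ have density $e^{f_\lambda}/Z(\lambda)$. The minimized function is smooth and strongly convex in $z$, so its minimizer $z_*$ depends smoothly on $(y,\lambda)$. Differentiating gives $\nabla f_\lambda(y)=(y-z_*)/\lambda$ and
\begin{equation}\label{HJ}
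\partial_\lambda f_\lambda=-\tfrac12|\nabla f_\lambda|^2 .
\end{equation}

The function $f_\lambda(y)-|y|^2/(2\lambda)$ is a minimum of affine functions, hence concave. On the other hand, $f_\lambda(y)+|y|^2/(2(s-\lambda))$ is the minimum over $z$ of
\[
\Big[f(z)+\frac{|z|^2}{2s}\Big]+\Big[\frac{|y-z|^2}{2\lambda}+\frac{|y|^2}{2(s-\lambda)}-\frac{|z|^2}{2s}\Big].
\]
The second bracket is a nonnegative quadratic form by Cauchy--Schwarz. The sum is thus jointly convex, and its minimum over $z$ is convex in $y$. Since $s-\lambda\ge\lambda$, we get $\|\nabla^2f_\lambda\|_{\mathrm{op}}\le1/\lambda$.

Next, $f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle-|z-y|^2/(2s)$, which implies
\[
f-\frac{\lambda|\nabla f|^2}{2(1-\lambda/s)}\le f_\lambda\le f .
\]
In particular, $\pi^\lambda\le\mu_s/Z(\lambda)$ has a finite second moment. Applying Jensen's inequality to $Z(\lambda)=\int e^{f_\lambda-f}d\mu_s$ gives
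\begin{equation}\label{Z}
0\le-\log Z(\lambda)\le\frac{\lambda J(\mu_s)}{2(1-\lambda/s)} .
\end{equation}
Hence $D(\pi^\lambda\|\mu_s)\le-\log Z(\lambda)\le\ell J(\mu_s)$ for every $\lambda\le\ell$.

By \eqref{HJ} and Tonelli's theorem, $Z(a)-Z(b)=\frac12\int_a^bZ(\lambda)J(\pi^\lambda)\,d\lambda$ for $0<a<b\le\ell$. So $\log Z$ is absolutely continuous on $[\theta\ell,\ell]$ with derivative $-J(\pi^\lambda)/2$, and \eqref{Z} yields
\[
\int_{\theta\ell}^{\ell}J(\pi^\lambda)\,d\lambda=2\log\frac{Z(\theta\ell)}{Z(\ell)}\le\frac{\ell J(\mu_s)}{1-\ell/s}.
\]
Take $\pi=\pi^\lambda$ for a $\lambda$ at which the integrand is at most its average.
\end{proof}

We do not know whether $\pi$ inherits a dimension-free log-Sobolev inequality from $\mu$. It does inherit the following property: adding noise to a sample of $\pi$ erases information at a fixed rate, until only a small amount per coordinate is left.

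\begin{lemma}\label{forget}
Let $\mu\in\LS_d(1)$, and let $1/\delta\ge10$ be an integer. There are $s\in[\delta^2,2\delta^2]$, $\lambda\in[\delta^{24},\delta^{20}]$, and a distribution $\pi$ with a smooth positive density and a $\lambda^{-1}$-Lipschitz score, such that
\begin{equation}\label{close}
D(\pi\|\mu_s)\le\delta^{18}d,\qquad W_2(\pi,\mu_s)\le2\delta^9\sqrt d .
\end{equation}
Moreover, for every pair $(V,Y)$ with $Y\sim\pi$ and $I(V;Y)<\infty$, and every $r\in(0,\delta^6]$,
\begin{equation}\label{sdpi}
I(V;Y+\sqrt r\,G)\le(1-r/2)\,I(V;Y)+7r\delta^2d .
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\delta^6$ and divide $[\delta^2,2\delta^2]$ into $\delta^{-4}$ intervals of length $t$. By Theorem~\ref{facts}(d), $J(\mu_u)$ decreases by at most $d/\delta^2$ over their union. One of the intervals, say $[s,s+t]$, therefore satisfies
\[
J(\mu_s)-J(\mu_{s+t})\le\delta^2d .
\]
Apply Lemma~\ref{reg} with $\ell=\delta^{20}$ and $\theta=\delta^4$. As $J(\mu_s)\le d/\delta^2$, we obtain the first bound in \eqref{close}. The second follows from Theorem~\ref{facts}(b), since $\mu_s\in\LS_d(1+s)$. We also obtain $J(\pi)\le(1+2\delta^4)J(\mu_s)$, and so
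\begin{equation}\label{fisher}
J(\pi)\le2d/\delta^2,\qquad J(\pi)\le J(\mu_{s+t})+3\delta^2d .
\end{equation}

We first show that the entropy of $\pi_u$ grows almost linearly up to time $t$. Convolution increases neither $W_2$ nor $J$. Hence Theorem~\ref{facts}(e), \eqref{close}, and \eqref{fisher} give
\[
h(\pi)-h(\mu_s)\le2\delta^8d,\qquad h(\mu_{s+t})-h(\pi_t)\le3\delta^8d .
\]
Also, $h(\mu_{s+t})-h(\mu_s)\ge\frac t2J(\mu_{s+t})$. Using \eqref{fisher} and $\delta^8=t\delta^2$, we conclude that
\begin{equation}\label{linear}
h(\pi_t)-h(\pi)\ge\tfrac t2J(\pi)-\tfrac{13}2\,t\delta^2d .
\end{equation}

Now write $I_u=I(V;Y+\sqrt u\,G)$, and let $\nu^V$ be the conditional law of $Y$ given $V$. The chain rule gives
\begin{equation}\label{chain}
\E D(\nu^V_u\|\mu_{s+u})=I_u+D(\pi_u\|\mu_{s+u}).
\end{equation}
We apply Theorem~\ref{facts}(c) with reference measure $\mu_s$. Since $1+s+t\le2$, it yields $I_t\le(1-t/2)(I_0+\delta^{18}d)$, and thus
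\begin{equation}\label{coarse}
I_0-I_t\ge\tfrac t2I_0-\tfrac12t\delta^2d .
\end{equation}

It remains to pass from time $t$ to the possibly much shorter time $r$. The function $a(u)=\E h(\nu^V_u)=h(\pi_u)-I_u$ is finite, and it is concave by Theorem~\ref{facts}(d). Adding \eqref{linear} and \eqref{coarse}, we find
\[
a(r)-a(0)\ge\frac rt\big(a(t)-a(0)\big)\ge\frac r2J(\pi)+\frac r2I_0-7r\delta^2d .
\]
On the other hand, $h(\pi_r)-h(\pi)\le\frac r2J(\pi)$, so that
\[
a(r)-a(0)\le\frac r2J(\pi)+I_0-I_r .
\]
The two terms $\frac r2J(\pi)$ cancel, and \eqref{sdpi} follows.
\end{proof}

It matters that the error in \eqref{sdpi} is proportional to $r$. This lets us take steps shorter than the smoothness scale $\lambda$, and such steps can be undone by a Lipschitz map. The next lemma is an instance of the heat-flow argument of \citet{KM} and \citet{MSheat}.

\begin{lemma}\label{back}
Let $\pi$ have a smooth positive density and a $\lambda^{-1}$-Lipschitz score, and let $r=\lambda/2$. There is a $\sqrt2$-Lipschitz map $S:\R^d\to\R^d$ with $S\#\pi_r=\pi$.
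\end{lemma}

\begin{proof}
Let $p_u$ be the density of $\pi_u$, for $0<u\le r$. The conditional law in \eqref{hess} is $(1/u-1/\lambda)$-strongly log-concave. Theorem~\ref{facts}(f) therefore gives
\[
-u^{-1}\mathrm{Id}\preceq\nabla^2\log p_u\preceq(\lambda-u)^{-1}\mathrm{Id}.
\]
The heat equation is the continuity equation for the velocity field $-\frac12\nabla\log p_u$. For $0<a<r$, this field is smooth and uniformly Lipschitz in space for $u\in[a,r]$. Its flow, run backward from time $r$ to time $a$, is thus a map $S_a$ with $S_a\#\pi_r=\pi_a$. By the upper Hessian bound and Gr\"onwall's inequality,
\[
\Lip(S_a)\le\exp\Big(\frac12\int_0^r\frac{du}{\lambda-u}\Big)=\sqrt2 .
\]
The laws $\pi_a$ are tight, so $S_a(0)$ stays bounded as $a\downarrow0$. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly, and its limit has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lip}]
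By scaling, let $\kappa=1$. Put $\delta=1/\lceil10/\eps\rceil$, take $s,\lambda,\pi$ from Lemma~\ref{forget}, and take $r,S$ from Lemma~\ref{back}. With independent standard Gaussian vectors $G_1,G_2,\dots$, define
\[
Y_0\sim\pi,\qquad Y_j=S(Y_{j-1}+\sqrt r\,G_j).
\]
Every $Y_j$ has law exactly $\pi$. By Theorem~\ref{facts}(a) and \eqref{close}, $\E|Y_0-\E Y_0|^2\le4d$. Comparing $N(Y_0,r\,\mathrm{Id})$ with $N(\E Y_0,r\,\mathrm{Id})$ in relative entropy gives $I(Y_0;Y_1)\le2d/r$. For $j\ge1$, data processing and \eqref{sdpi} give
\[
I(Y_0;Y_{j+1})\le(1-r/2)\,I(Y_0;Y_j)+7r\delta^2d .
\]
Since $r\ge\delta^{24}/2$, for $n\ge C\delta^{-25}$ we obtain
\[
I(Y_0;Y_n)\le\frac{2d}r\,e^{-(n-1)r/2}+14\delta^2d\le15\delta^2d .
\]

Let $\nu^y$ be the law of $Y_n$ given $Y_0=y$. By \eqref{chain} at $u=0$ and \eqref{close}, $\E D(\nu^{Y_0}\|\mu_s)\le16\delta^2d$. Fix a point $y$ with $D(\nu^y\|\mu_s)\le16\delta^2d$. By Theorem~\ref{facts}(b),
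\[
W_2(\nu^y,\mu)\le W_2(\nu^y,\mu_s)+\sqrt{sd}\le(8+\sqrt2)\,\delta\sqrt d\le\eps\sqrt d .
\]
Let $F(z_1,\dots,z_n)$ be the result of running the recursion from $y$ with $z_j$ in place of $G_j$. Then $F\#\gamma_{nd}=\nu^y$, and
\[
|F(z)-F(z')|\le\sqrt r\sum_{j=1}^n2^{(n-j+1)/2}|z_j-z_j'|\le\sqrt{2r}\,2^{n/2}|z-z'|\le2^{n/2}|z-z'|.\qedhere
\]
\end{proof}

\section{Other targets, learning, and lower bounds}\label{sec:ext}

Multimodal and discrete targets are covered by the next result, whose parts are proved, like the two theorems that follow it, in Section~\ref{sec:proofs}. Part (i) generalizes the generation of histograms by allowing each tile to be an arbitrary log-Sobolev distribution. The hypothesis of part (ii) is the log-Sobolev inequality for Glauber dynamics; $\operatorname{Var}_i$ denotes the conditional variance given all coordinates except the $i$-th.

\begin{corollary}\label{other}
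For all $\kappa>0$ and $\eps\in(0,1)$ there is a $K$ with the following properties.
\begin{enumerate}
\item[(i)] If $\mu$ is a mixture of $k$ members of $\LS_d(\kappa)$, then $W_2(\Psi\#U,\mu)\le\eps\sqrt d$ for some $\Psi\in\NN_{1,d}$ with $\M(\Psi)\le k(2d)^K$.
\item[(ii)] If $\mu$ is a distribution on $\{0,1\}^d$ such that $\Ent_\mu(\psi^2)\le\kappa\sum_i\E_\mu\operatorname{Var}_i(\psi)$ for all $\psi$, then the same holds with $\M(\Psi)\le(2d)^K$.
\end{enumerate}
\end{corollary}

Theorem~\ref{lip} also has a statistical consequence. Even for a Gaussian target, the empirical measure needs exponentially many samples to reach a small error per coordinate. An estimator that uses the log-Sobolev property needs only polynomially many.

\begin{theorem}\label{learn}
Let $\eps\in(0,1)$ and $K=\exp(C\eps^{-25})$. There is an estimator which, given $\kappa$ and at least $(2d)^K$ independent samples from any $\mu\in\LS_d(\kappa)$, returns a $\Psi\in\NN_{1,d}$ with $\M(\Psi)\le(2d)^K$ such that $W_1(\Psi\#U,\mu)\le\eps\sqrt{\kappa d}$ with probability at least $0.99$.
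\end{theorem}

The lower bounds below apply to ReLU networks of any depth, with arbitrary real weights, and with uniform or standard Gaussian input of any dimension.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(i)] For $0<\eps<c$ and $d\ge1/\eps$, there is a $\mu\in\LS_d(1)$ such that every network generating $\mu$ with $W_1$-error at most $\eps\sqrt d$ has connectivity at least $d^{\,c/\sqrt\eps}$.
\item[(ii)] For $d\ge C$, there is a distribution on $\{0,1\}^d$ such that every network generating it with $W_1$-error at most $\sqrt d/24$ has connectivity at least $e^{cd}$.
\end{enumerate}
\end{theorem}

By (i), the exponent in Theorem~\ref{main} must depend on $\eps$. Taking $\eps$ of order $d^{-1/2}$ shows that an error bounded independently of $d$ is not achievable in polynomial size. By (ii), bounded coordinates cannot replace the log-Sobolev inequality.

\section{Conclusion}

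At fixed accuracy per coordinate, the distributions that Lipschitz generators can approximate are exactly those close to log-Sobolev distributions. All of them have ReLU generators of polynomial size and can be learned from polynomially many samples, although the hypothesis says nothing about smoothness or description length. Two questions remain open. The first is the true growth of the exponent $K$, which we locate only between $c\eps^{-1/2}$ and $\exp(C\eps^{-25})$. The second is whether Gaussian concentration of Lipschitz functions can replace the log-Sobolev inequality. Our proof uses the stronger hypothesis in an essential way in \eqref{coarse}.

\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Corollary~\ref{other}}

\begin{proof}
(i) Let $w_1,\dots,w_k>0$ be the mixture weights. Use Theorem~\ref{main} to generate the components with error $\eps\sqrt d/2$ by networks $\Psi_i\in\NN_{1,d}$. Divide $[0,1]$ into intervals $[a_i,a_i+w_i]$, and let $c_i(x)$ be $(x-a_i)/w_i$ clipped to $[0,1]$. On the $i$-th interval, $\sum_j\Psi_j(c_j(x))$ equals $\Psi_i(c_i(x))$ plus a constant vector. A piecewise linear map with $2k$ breakpoints subtracts these constants up to an arbitrarily small $L_2(U)$-error. Now couple the components separately. Padding the networks to equal depth costs $O(d)$ weights per layer and per network, which is absorbed into $K$.

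(ii) Put $s=\eps^2/4$. Then $W_2(\mu,\mu_s)\le\eps\sqrt d/2$, so by Theorem~\ref{main} it suffices to bound the log-Sobolev constant of $\mu_s$ in terms of $\kappa$ and $s$. Given $\varphi$, let $\psi(x)^2=\E\varphi(x+\sqrt s\,G)^2$, with $\psi\ge0$. Decomposing the entropy and using the Gaussian log-Sobolev inequality, we get
\[
\Ent_{\mu_s}(\varphi^2)\le2s\int|\nabla\varphi|^2d\mu_s+\Ent_\mu(\psi^2).
\]
Fix all coordinates of $x$ except the $i$-th, and let $x^\tau$ have $i$-th coordinate $\tau$. Put $A_\tau=\E|\partial_i\varphi(x^\tau+\sqrt s\,G)|^2$. For $\tau\in[0,1]$, the density of $N(\tau,s)$ is at most $e^{1/(8s)}$ times the sum of the densities of $N(0,s)$ and $N(1,s)$. Hence
\[
|\psi(x^1)-\psi(x^0)|^2\le\int_0^1A_\tau\,d\tau\le e^{1/(8s)}(A_0+A_1).
\]
If $p$ is the conditional probability of $x_i=1$, then
\[
\operatorname{Var}_i(\psi)=p(1-p)|\psi(x^1)-\psi(x^0)|^2\le e^{1/(8s)}\big((1-p)A_0+pA_1\big).
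\]
Averaging and summing over $i$ shows that $\mu_s\in\LS_d(s+\kappa e^{1/(8s)}/2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{learn}}

\begin{proof}
We use the minimum-distance method of \citet{Yat}. Let $\kappa=1$; it suffices to reach error $18\eps\sqrt d$. Subtract the first sample from all the others, and add it back to the output at the end. By Chebyshev's inequality, with probability at least $399/400$ the translated distribution, again called $\mu$, lies in the set $\mathcal C$ of members of $\LS_d(1)$ whose mean has norm at most $20\sqrt d$.

By Theorems~\ref{lip} and \ref{shallow}, each member of $\mathcal C$ is within $W_2$-distance $\frac32\eps\sqrt d$ of $P\#\gamma_{nd}$, for a polynomial map $P$ of degree at most $m=\lceil4\cdot2^n/\eps^2\rceil$. These maps have $L_2$-norm at most $23\sqrt d$ and lie in a linear space of dimension $T\le d(nd+1)^m$. The corresponding ball has an $\eps\sqrt d$-net of size $(47/\eps)^T$. A maximal subset $\{\nu^1,\dots,\nu^R\}$ of $\mathcal C$ with pairwise $W_1$-distances greater than $5\eps\sqrt d$ thus has $R\le(47/\eps)^T$.

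For each pair $(j,l)$, Kantorovich duality gives a $1$-Lipschitz $\varphi_{jl}$ with $\int\varphi_{jl}\,d(\nu^j-\nu^l)=W_1(\nu^j,\nu^l)$. Let $\hat\mu$ be the empirical measure of the $k$ remaining samples. By Theorem~\ref{facts}(a), $|\int\varphi_{jl}\,d(\hat\mu-\mu)|\le\eps\sqrt d$ for all pairs, except with probability $2R^2e^{-k\eps^2d/2}$. This probability is below $1/400$ for $k\ge(2d)^K-1$.

Choose $i$ to minimize $\max_{j,l}|\int\varphi_{jl}\,d(\nu^i-\hat\mu)|$. By maximality, some $\nu^{j}$ is within $5\eps\sqrt d$ of $\mu$. The criterion is then at most $6\eps\sqrt d$ at $j$, and hence also at $i$. It follows that $W_1(\nu^i,\nu^{j})\le12\eps\sqrt d$ and $W_1(\nu^i,\mu)\le17\eps\sqrt d$. Return the network that Theorem~\ref{main} provides for $\nu^i$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
We begin with a counting bound. Let $1/d\le\eps<1$. Suppose that $R$ distributions on $[-\sqrt d,\sqrt d]^d$ have pairwise $W_1$-distances at least $3\eps\sqrt d$, and that each is generated with error at most $\eps\sqrt d$ by a network of connectivity at most $M$, where $M\ge1$. We claim that
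\begin{equation}\label{count}
\log R\le Cd^2M^2 .
\end{equation}
Delete unused inputs, and delete hidden neurons whose incoming weights and bias all vanish. At most $M$ inputs and $M$ hidden neurons remain, so there are at most $(2M+d+2)^{2M}$ architectures. Clip the outputs to $[-\sqrt d,\sqrt d]$, which does not increase the error. For a fixed architecture, each output coordinate has at most $M$ parameters and is computed with $O(M)$ arithmetic operations and comparisons. Its pseudo-dimension is therefore $O(M^2)$ \citep{GJ}. By \citet{Hau}, it has an $\eta$-net of size $(C\sqrt d/\eta)^{CM^2}$ in $L_1$ of the input distribution. Take $\eta=\eps/(4\sqrt d)$ and combine the coordinates, the architectures, and the two types of input. We obtain an $\eps\sqrt d/4$-net of the generated laws with at most $\exp(Cd^2M^2)$ elements. No element serves two of the $R$ targets, which proves \eqref{count}.

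(i) Let $m=\lfloor c_1/\sqrt\eps\rfloor$ for a small constant $c_1$, and let $k=\lfloor d/(m+1)\rfloor\ge\sqrt d$. By taking $c$ small we may assume that $m$ exceeds any given constant. Let $x=(x^1,\dots,x^m)$ consist of independent uniform unit vectors in $\R^k$. For a tensor $A\in(\R^k)^{\otimes(m+1)}$, let $A(x)\in\R^k$ be its contraction with these vectors. Call $A$ \emph{good} if $\max_x|A(x)|\le C\sqrt{mk\log m}$. A standard Gaussian tensor is good with probability at least $1/2$. Indeed, the maximum of its multilinear form over unit vectors is at most twice the maximum over a product of $1/(2m+2)$-nets, and this product has at most $(4m+5)^{k(m+1)}$ points.

Put $b=Cm\sqrt{\log m}$. For good $A$, the map $\sqrt k\,x/2\mapsto A(x)/b$ is $1$-Lipschitz on the product of the balls of radius $\sqrt k/2$. Composing with the projection onto this convex set extends it to a $1$-Lipschitz map $\psi_A$ on $\R^{mk}$. Let $\mu_A$ be the law of $(\sqrt k\,x/2,\,A(x)/b)$, padded with zeros to dimension $d$. It is supported in $[-\sqrt d,\sqrt d]^d$. The unit sphere has log-Sobolev constant $1/(k-1)$, and taking products preserves this constant \citep{BGLbook}. Since the graph map is $\sqrt2$-Lipschitz, $\mu_A\in\LS_d(1)$. The $\sqrt2$-Lipschitz test function $(y,y')\mapsto|y'-\psi_A(y)|$ shows that, for good $A$ and $A'$,
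\[
W_1(\mu_A,\mu_{A'})\ge\frac{\E_x|B(x)|}{b},\qquad B=\frac{A-A'}{\sqrt2}.
\]

For a standard Gaussian tensor $B$, the quantity $\E_x|B(x)|$ has mean at least $\sqrt{k/2}$. It is $k^{-m/2}$-Lipschitz in $B$, because $\E_x|B(x)|^2=|B|^2/k^m$. By Gaussian concentration it is below $\sqrt k/2$ with probability at most $\exp(-k^{m+1}/50)$. Draw $R=\lfloor\exp(k^{m+1}/200)\rfloor$ independent Gaussian tensors, each conditioned to be good. The conditioning increases the failure probability of a pair by a factor of at most $4$. A union bound thus gives $R$ distributions in $\LS_d(1)$ with pairwise distances at least
\[
\frac{\sqrt k}{2b}\ge\frac{\sqrt d}{Cm^2}\ge3\eps\sqrt d,
\]
provided that $c_1$ is small enough. By \eqref{count}, one of them requires $M^2\ge d^{(m+1)/2-2}/C$, and hence $M\ge d^{m/8}$.

(ii) By the Gilbert--Varshamov bound, $\{0,1\}^d$ contains $2T\ge e^{cd}$ points with pairwise Euclidean distances at least $\sqrt d/2$. Group them into $T$ pairs. A word in $\{0,1\}^T$ selects one point from each pair and defines the uniform distribution on the selected points. The same bound gives $e^{cT}$ words that pairwise differ in at least $T/4$ places. Their distributions are at least $\sqrt d/8$ apart in $W_1$. With $\eps=1/24$, \eqref{count} gives $M^2\ge cT/d^2$.
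\end{proof}

\end{document}
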